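# Integer Programming over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary integer programme (IP) imposes the same linear inequalities on every pair of consecutive periods of an infinite horizon. The data are integral, the variables need not be bounded, and no initial state is prescribed. We determine exactly which functions are value functions of such programmes. Here the value is the infimum of average cost over cyclic plans, assumed not to be $-\infty$, and the right-hand sides depend affinely on integer parameters. The functions in question are the value functions of ordinary IPs with one extra cost term, which may be any nonnegative, nonincreasing function that is computable from above. Eventual shadow prices therefore remain those of the linear relaxation, but shift periodicity can fail, and every real number computable from above is an optimal value. We also classify feasibility over arbitrary plans, which was recently shown to be undecidable. A feasible programme always has a plan of at most exponential growth, and feasibility is $\Sigma^0_2$-complete. Consequently neither feasibility nor infeasibility has a complete system of finite certificates.

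*Keywords:* integer programming, infinite horizon, value function, shadow price, loop termination

## 1. Introduction

Williams and Hooker [13] obtain the value function of an integer programme (IP) by projecting out its variables. The result is a finite formula whose depth is bounded by the number of variables. It is shift periodic for large perturbations of a right-hand side, and its average slope is a shadow price of the linear programming (LP) relaxation.

Average prices are of most interest when an activity is repeated indefinitely. The natural model is then a *stationary IP*, in which the same constraints link each period to the next. Projection applies to each fixed cycle length, but the number of variables grows with that length. We ask what remains of the theory when the length is unrestricted.

Our first result is a complete description of the value functions for cyclic plans, excluding the value $-\infty$ (Theorem 2). Such a function is the value function of an ordinary IP whose objective has one additional term. This term is nonnegative, nonincreasing and computable from above, and it is subject to no other restriction. For a function that is finite along a ray of right-hand sides, the equation $f(\Delta+p)=f(\Delta)+q$ of shift periodicity becomes an inequality. That inequality, a linear lower bound and computability from above characterise the functions that occur (Corollary 3).

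Our second result concerns the existence of a plan, cyclic or not. In program verification this is the nontermination problem for linear-constraint loops over the integers, which has recently been proved undecidable [14, 15]. We determine its exact degree of unsolvability: it is $\Sigma^0_2$-complete (Theorem 4), and thus strictly harder than the halting problem. The upper bound needs an argument, because a state may have infinitely many successors. It follows from the fact that a feasible programme has a plan of at most exponential growth (Theorem 3).

Both results use a small system of inequalities that we call a clock. A 0–1 variable cannot switch an unbounded quantity on and off within an ordinary IP. The clock allows it to do so after a delay.

After a review of earlier work, we record what the LP relaxation says about stationary programmes. We then construct the clock, derive the two results from it, and interpret the first in terms of prices.

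## 2. Previous Work

Blair and Jeroslow [3] characterised the value functions of ordinary IPs by means of Gomory functions. The periodic behaviour for large right-hand sides goes back to Gomory [4], and its formulation through projection and eventual shadow prices is taken from [13]. Theorem 2 is a counterpart of the Blair–Jeroslow theorem for stationary programmes. Its form is modelled on the theorem of Hochman and Meyerovitch [5] that the entropies of multidimensional shifts of finite type are the nonnegative numbers computable from above.

When the variables are bounded, a stationary IP is a minimum mean cycle problem [7], and its value is rational. The complexity of periodic optimisation problems was studied by Orlin [10]. The limits on modelling disjunctions of unbounded sets were established by Jeroslow and Lowe [6].

The literature on linear-constraint loops is surveyed in [2]. Ben-Amram, Genaim and Masud [1] proved undecidability over the integers when an irrational coefficient is allowed. For rational data, termination is now known to be undecidable over the integers [14, 15] and decidable over the reals [16]. The loops constructed in [14] have an infinite run exactly when they have a cycle. A cycle is a finite certificate, so these loops cannot give the lower bound in Theorem 4. To our knowledge, neither that theorem nor a description of the value functions has appeared before.

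Some of our tools have precedents. Counters that force repeated returns to a zero state are used in [14]. Monniaux [9] places the states of a computation on a parabola to keep them in convex position, which is related to our use of a quadratic relation in the clock. Deletion of rows and diagonalisation of a polynomial matrix, which we use for Theorem 3, are applied in [17] to the existence of arbitrarily long finite runs.

## 3. Stationary Programmes and the LP Bound

Let $A,B$ be integral $m\times n$ matrices, and let $b,c$ be integral vectors. A *plan* is a sequence $x_0,x_1,\dots$ with

$$Ax_t+Bx_{t+1}\ge b,\qquad x_t\in\mathbb Z^n\qquad(t\ge0).\tag{1}$$

It is *cyclic* if for some $T\ge1$ we have $x_{t+T}=x_t$ for all $t$. Its *cost* is then $\frac1T\sum_{t<T}cx_t$. Let $v(b)$ be the infimum of the costs of cyclic plans, with $v(b)=+\infty$ if there are none.

We usually omit $t$ and mark the next period by a prime. Equations stand for pairs of inequalities, $\|\cdot\|$ is the maximum norm, and $\mathbb N=\{0,1,\dots\}$.

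With $M=A+B$, the LP relaxation is

$$v_{LP}(b)=\inf\{cx: Mx\ge b,\ x\in\mathbb R^n\}.\tag{2}$$

For example, take the cost $x$ and the single constraint $x+x'\ge b$. The best constant plan costs $\lceil b/2\rceil$. Alternating between $0$ and $b$ costs $b/2$, which is the LP value.

A function $f$ on integer vectors is *computable from above* if the pairs $(y,\alpha)$ with $\alpha$ rational and $f(y)<\alpha$ form a recursively enumerable set. A real number is treated as a constant function.

**Lemma 1.** *The function $v$ is nondecreasing and computable from above. It satisfies $v\ge v_{LP}$, and $v(b+Mx)=v(b)+cx$ for all $x\in\mathbb Z^n$. If $v$ is finite somewhere, then (2) has an optimal solution whenever it is feasible.*

*Proof.* Monotonicity is clear, and cyclic plans can be enumerated. The mean of a cyclic plan is feasible in (2). Adding $x$ in every period is a bijection from the cyclic plans for $b$ to those for $b+Mx$.

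If (2) is unbounded for some right-hand side, there is an integral $x$ with $Mx\ge0$ and $cx<0$. Then $v(b)\le v(b+Mx)=v(b)+cx$ for every $b$, so $v$ is nowhere finite. □

## 4. A Clock

Let $\mathcal E$ be a finite set of labels containing $0$. The clock has nonnegative integer variables $N,W,R,\kappa,\omega,Z_e,J_e$ and 0–1 variables $V,\sigma,\tau_e,u_e$, for $e\in\mathcal E$. Write $Z=\sum_eZ_e$, $J=\sum_eJ_e$ and $\tau=\sum_e\tau_e$. The constraints are

$$
\begin{array}{ll}
J_e\le Z_e,\quad Z\le N,\quad J\le R,\quad 4(R-J)\le N-J & \text{C1}\\[2pt]
\kappa\le J-J_0,\quad \omega\le J_0,\quad 0\le W-\kappa-\omega\le N-J & \text{C2}\\[2pt]
4\tau_e\le J_e,\quad V-\tau\le N-J,\quad \sigma+V\le1,\quad \sum_eu_e=\sigma+\tau-\tau_0 & \text{C3}\\[2pt]
N'=16(N-J_0)+256\sigma,\quad W'=4(W-\omega)+16\sigma & \text{C4}\\[2pt]
R'=64(R-J+\kappa)+256\sigma,\quad Z_e'=256(Z_e-J_e+u_e) & \text{C5}\\[2pt]
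V'=V+\sigma-\tau_0 & \text{C6}
\end{array}\tag{3}
$$

Table 1 shows the intended behaviour. Setting $\sigma=1$ starts the clock, and setting $u_e=1$ chooses the label $e$. The unit placed in $Z_e$ grows faster than $N$. When it catches up, C1 forces $J_e=N$, and the choice has become a signal of size $N$. The next label is then chosen, unless $e=0$, in which case the clock returns to zero.

*Table 1. Logarithms to base 4 of the clock variables. Signals occur at ages 2, 4 and 8.*

| age | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $N$ | 4 | 6 | 8 | 10 | 12 | 14 | 16 |
| $R$ | 4 | 5 | 8 | 7 | 10 | 13 | 16 |
| $Z$ | 4 | 4 | 8 | 4 | 8 | 12 | 16 |
| $W$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

The constraints of a single period also allow premature signals with $0<J<N$. We will show that any such signal makes a later period infeasible. The reason is the relation $R^2=NZ$, which is visible in the table.

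Call a period *idle* if $N=0$. Let $e_1,\dots,e_k$ be labels of which only the last is $0$. A *round of order $k$* with these labels is a string of consecutive periods, numbered by their *ages* $a=2,3,\dots,2^k$, in which $N=16^a$, $\sigma=0$, and

$$(J_e,\tau_e)=\begin{cases}(N,1)&\text{if }a=2^i\text{ and }e=e_i\text{ for some }i,\\(0,0)&\text{otherwise.}\end{cases}$$

An infinite round is defined in the same way from an infinite sequence of nonzero labels.

**Theorem 1.**

*(i) In an idle period of a plan for (3), all variables except $\sigma$ and the $u_e$ vanish. The next period is idle if $\sigma=0$ and begins a round if $\sigma=1$. Every finite round that begins in this way is followed by an idle period.*

*(ii) Every succession of finite rounds, each preceded by one or more idle periods, occurs in a plan for (3). The plan is cyclic if the succession is periodic.*

*Proof.* For integers $1\le l<a\le2l$, let $\Pi(a,l,e)$ be the state

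$$V=1,\quad N=16^a,\quad W=4^a,\quad R=rN,\quad Z_e=Z=r^2N,\qquad r=4^{a-2l}.\tag{4}$$

All its entries are integers. We examine three kinds of period.

*Step 1: idle periods.* If $N=0$, then C1 gives $Z=J=R=0$, C2 gives $\kappa=\omega=W=0$, and C3 gives $\tau=V=0$ and $\sum_eu_e=\sigma$. If $\sigma=0$, the next period is idle. If $\sigma=1$, exactly one $u_e$ equals 1, and the next state is $\Pi(2,1,e)$. Each of these choices is feasible.

*Step 2: the state $\Pi(a,l,e)$ with $a=2l$.* Here $R=Z_e=N$, so C1 forces $J=J_e=N$. Then C3 gives $\tau=\tau_e=1$ and $\sigma=0$.

If $e\ne0$, then C2 gives $\omega=0$ and $\kappa=W$, and exactly one $u_{\bar e}$ equals 1. The next state has $R=4^{a+3}$ and $Z_{\bar e}=256$, and it is $\Pi(a+1,a,\bar e)$. Any label $\bar e$ may be chosen. If $e=0$, then $\kappa=0$, $\omega=W$, all the $u_{\bar e}$ vanish, and the next period is idle. In both cases these values satisfy (3).

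*Step 3: the periods between signals.* Suppose that a plan is in state $\Pi(l+1,l,e)$. Number this period and its successors $a=l+1,\dots,2l$. Using the actual values of the variables in period $a$, put

$$\Psi_a=Z-2rR+r^2N+(1-V),\qquad r=4^{a-2l}.$$

Then $\Psi_{l+1}=0$. Let $a<2l$, so that $r\le\frac14$. We substitute C4–C6 and the equation in C3, and use $1-V'\le256(1-V')$. This gives

$$
\begin{aligned}
\Psi_{a+1}&=Z'-8rR'+16r^2N'+(1-V')\\
&\le256\big[\Psi_a-(1-2r)J-2r\kappa-r^2J_0-8r(1-2r)\sigma+\tau\big]\\
&\le256\big[\Psi_a-J/4\big],
\end{aligned}\tag{5}
$$

where the last line uses $\tau\le J/4$. On the other hand, $r=1$ when $a=2l$, and C1 gives

$$\Psi_{2l}=(Z-J)+\big[(N-J)-2(R-J)\big]+(1-V)\ge0.$$

Together with (5), this forces $J=0$ for $l<a<2l$. In those periods $\tau=\kappa=\omega=0$. By induction $V=1$, $\sigma=0$ and all the $u_{\bar e}$ vanish, so the state in period $a$ is $\Pi(a,l,e)$ up to and including $a=2l$. These values satisfy (3), since $4R\le N$ for $a<2l$.

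The three steps describe all plans from an idle period onwards. They also show that the only free choices are the starting times and the labels. This proves (i) and (ii). □

## 5. Simulating a Machine

During a round, the inequality $\|y\|\le K(N-J_e)$ forces $y=0$ when label $e$ is signalled, and leaves ample room otherwise. We can therefore attach an instruction to each label.

A *machine* has a vector $y$ of integer registers, initially $0$. Each label $e$ has a guard $G_ey\ge g_e$ and an assignment $y:=L_ey+l_e$, with integral data. Label $0$ clears the registers, so $L_0=0$ and $l_0=0$. A *computation of length $k$* is a sequence of labels $e_1,\dots,e_k$, of which only the last is $0$, such that each guard holds when its instruction is reached.

With one register as a programme counter, this model includes counter machines, which can increment, decrement and test for zero. We use the standard fact that counter machines compute all partial recursive functions [8]. Machines may also make free choices, since several guards can hold at once.

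We add to the clock the constraints

$$
\begin{gathered}
\|y\|\le KN,\qquad \|y'-y\|\le KJ,\\
\|y'-L_ey-\tau_el_e\|\le K(N-J_e),\qquad G_ey-\tau_eg_e\ge-K(N-J_e)\mathbf 1\qquad(e\in\mathcal E).
\end{gathered}\tag{6}
$$

**Lemma 2.** *One can compute an integer $K$ from the machine so that the following holds. A succession of idle periods and finite rounds as in Theorem 1(ii) extends to a plan for (3) and (6) if and only if the labels of each round form a computation. In that case $y=0$ in idle periods, and $y$ holds the registers of the computation during each round.*

*Proof.* In an idle period (6) says that $y=y'=0$. During a round it says that $y'=y$ unless there is a signal. When $e$ is signalled, it enforces the guard and the assignment of $e$. This proves necessity.

For sufficiency, choose an integer $\gamma\ge2$ with $\|L_ey+l_e\|+1\le\gamma(\|y\|+1)$ for all $e$ and $y$. At an age $a$ with $2^i\le a<2^{i+1}$, we have $\|y\|,\|y'\|\le\gamma^i$ and $N\ge16^{2^i}$. The ratio $\gamma^i/16^{2^i}$ has a computable upper bound. Each right-hand side in (6) is either $0$ or $\pm KN$. Constraints of the first kind hold because we are following a computation, and those of the second kind hold for a computable $K$. □

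## 6. The Value Function

We perturb the right-hand sides by writing them as $b+D\Delta$, where $D$ is an integral matrix and $\Delta$ is an integral vector.

**Theorem 2.** *Let $f:\mathbb Z^k\to\mathbb R\cup\{+\infty\}$. Then*

*(a) there are a stationary IP and an integral matrix $D$ such that $f(\Delta)=v(b+D\Delta)$ for all $\Delta$*

*if and only if*

*(b) there are integral $\bar A,\bar b,\bar c,\bar D$, and a function $h:\mathbb N^r\to[0,+\infty]$ that is nonincreasing in each argument and computable from above, such that for all $\Delta$*

$$f(\Delta)=\inf\{\bar c\eta+h(\eta):\ \bar A\eta\ge\bar b+\bar D\Delta,\ \eta\in\mathbb N^r\}.\tag{7}$$

*Proof.* (a) ⇒ (b). If $f$ is identically $+\infty$, take $h=+\infty$. Otherwise (2) has an optimal solution whenever it is feasible, by Lemma 1. Let $\gamma$ be the largest $\ell_1$-norm among $c$ and the rows of $M$. Put

$$h(s)=\max\{0,\ v(\gamma\mathbf 1-s)+\gamma\}\qquad(s\in\mathbb N^m).$$

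This function is nonincreasing and computable from above. We claim that for all $\beta\in\mathbb Z^m$,

$$v(\beta)=\inf\{cx-\gamma+h(s):\ Mx-s=\beta-\gamma\mathbf 1,\ x\in\mathbb Z^n,\ s\in\mathbb N^m\}.\tag{8}$$

Any feasible $(x,s)$ satisfies $v(\beta)=cx+v(\gamma\mathbf 1-s)\le cx-\gamma+h(s)$. This proves (8) when $v(\beta)=+\infty$.

If $v(\beta)<+\infty$, let $x^*$ solve the LP for $\beta$, and take $x=\lfloor x^*\rfloor$. Then $s=Mx-\beta+\gamma\mathbf 1\ge0$, and

$$v(\gamma\mathbf 1-s)+\gamma=v(\beta)-cx+\gamma\ge cx^*-cx+\gamma\ge0.$$

So this pair attains $v(\beta)$, which proves (8). To obtain (7), set $\beta=b+D\Delta$, write $x$ as a difference of nonnegative vectors, and charge $-\gamma$ to a variable fixed at 1.

(b) ⇒ (a). By Dickson's lemma, the set on which $h$ is finite has finitely many minimal elements. Some positive integer $H$ therefore exceeds all finite values of $h$.

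We use a machine that works in three stages.

1. It chooses a vector $\hat\eta\in\mathbb N^r$ by incrementing $r$ registers. These are then left unchanged until they are cleared.
2. It chooses a fraction $z=y_1/y_2$. Starting from $(y_1,y_2)=(0,1)$, it repeatedly picks $\beta\in\{0,1\}$ and replaces $(y_1,y_2)$ by $(y_1+\beta y_2,\,2y_2)$. This replaces $z$ by $(z+\beta)/2$, so every dyadic rational in $[0,1)$ can be reached.
3. On copies of these registers, it runs a counter machine that halts if and only if $h(\hat\eta)<Hz$. The guard of label $0$ requires that this counter machine has halted.

Regard $z$ as $0$ before stage 2. Each label then acts on $z$ by $z:=(\alpha_ez+\beta_e)/2$. Here $(\alpha_e,\beta_e)$ is $(1,0)$ or $(1,1)$ for the two digit instructions, $(0,0)$ for label $0$, and $(2,0)$ for all other labels.

To (3) and (6) we add integer variables $Y,Q,X,\eta$ and the constraints

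$$
\begin{gathered}
0\le Y\le N,\qquad |Y'-16Y|\le16J,\qquad |Y'-8(\alpha_eY+\beta_eN)|\le16(N-J_e)\quad(e\in\mathcal E),\\
0\le Q\le J_0,\qquad 0\le Y-Q\le N-J_0,\qquad X'=X+1-2J_0,\\
\eta'=\eta,\qquad \eta\ge0,\qquad \eta\ge\hat\eta,\qquad \bar A\eta\ge\bar b+\bar D\Delta .
\end{gathered}\tag{9}
$$

The cost per period is $\bar c\eta+2HQ$.

In idle periods and rounds, the first line of (9) forces $Y=zN$. This value is integral by its recurrence. It satisfies the whole line, because $Y'$, $16Y$ and $8(\alpha_eY+\beta_eN)$ all lie in $[0,16N]$. The constraints on $Q$ then say exactly that $Q=zJ_0$.

Consider a cyclic plan with period $T$, and take sums over one cycle. The equation for $X$ gives $T=2\sum J_0$. The equation for $N$ in C4 gives

$$15\sum N\le16\sum J_0=8T.$$

Hence some period is idle. By Theorem 1 and Lemma 2, the plan consists of idle periods and finite rounds, and each round carries out a computation. The cost of the plan is

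$$\bar c\eta+H\,\frac{\sum zJ_0}{\sum J_0}.$$

At the end of each round, $Hz>h(\hat\eta)\ge h(\eta)$. So the cost is at least the right-hand side of (7).

Conversely, let $\eta$ be feasible in (7) with $h(\eta)$ finite. Let $z$ be any dyadic rational with $h(\eta)/H<z<1$. There is a computation, of some length $j$, that chooses $\hat\eta=\eta$ and this $z$. Pad its round with idle periods to a total of $T=2\cdot16^{2^j}$ periods, and repeat. This is a cyclic plan of cost $\bar c\eta+Hz$. Letting $z$ decrease to $h(\eta)/H$ completes the proof. □

**Corollary 1.** *A real number is the value $v(b)$ of some stationary IP if and only if it is computable from above.*

*Proof.* Necessity is part of Lemma 1. Given such a number $\alpha$, choose an integer $\gamma\le\alpha$. Apply Theorem 2 with one variable fixed at 1, its cost equal to $\gamma$, and $h=\alpha-\gamma$. □

Thus $\pi$ is the value of a stationary IP with integral data, and so are some numbers that no algorithm can approximate to arbitrary prescribed accuracy. In these programmes no cyclic plan is optimal, since every cyclic plan has rational cost.

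## 7. Feasibility

We now allow plans that are not cyclic. A property is $\Sigma^0_2$ if it can be written as $\exists K\,\forall T$ followed by a decidable condition, with $K,T\in\mathbb N$. The set of indices $i$ for which the $i$th recursively enumerable set is finite is complete for this class under many-one reductions [11].

We begin with the upper bound. The proof treats the shift of time as a variable and separates the rows that limit growth from those that do not. As in [13], the remaining freedom is then reduced to a bounded range by congruences.

**Theorem 3.** *If (1) has a plan, then for some integer $K$ it has a plan with $\|x_t\|\le K^{t+1}$ for all $t$.*

*Proof.* Let $\theta$ act on sequences by $(\theta x)_t=x_{t+1}$, and put $F(\theta)=A+B\theta$. Call a sequence *tame* if it grows at most exponentially. Polynomials in $\theta$ preserve tameness. Also, if $d$ is a nonzero polynomial and $d(\theta)w$ is tame, then $w$ is tame, by the resulting linear recurrence.

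Order the field $\mathbb Q(\theta)$ by sign for large $\theta$. Farkas' lemma holds in every ordered field, since Fourier–Motzkin elimination does. For each row $i$ it gives one of two things: a vector $u$ with $Fu\ge0$ and $(Fu)_i>0$, or a row vector $\pi\ge0$ with $\pi F=0$ and $\pi_i>0$. We sum these vectors, as in Tucker's theorem [12], and clear denominators. We obtain $u$ and $\pi$ with entries in $\mathbb Z[\theta]$ and a set $I$ of rows such that $\pi F=0$ and

$$\pi_i>0=(Fu)_i\quad(i\in I),\qquad \pi_i=0<(Fu)_i\quad(i\notin I).$$

The zeros here follow from $\pi Fu=0$.

Let $x$ be a plan, and let $s=F(\theta)x-b\ge0$ be its slack. Then $\sum_{i\in I}\pi_i(\theta)s_i$ is a constant sequence. Put $d_i=\deg\pi_i$ and $\bar s_t=\sum_{i\in I}s_{i,t+d_i}$, and let $\bar d$ bound the $d_i$. The leading coefficients of the $\pi_i$ are positive integers, so for some constant $C$,

$$\bar s_t\le C(1+\bar s_{t-1}+\dots+\bar s_{t-\bar d})\qquad(t\ge \bar d).$$

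Hence $F_I(\theta)x$ is tame, where $F_I$ consists of the rows in $I$.

By the Smith normal form, there are matrices $U_1,U_2$, invertible over $\mathbb Q[\theta]$, such that $U_1F_IU_2$ is diagonal. Let its nonzero entries be the first $r$ diagonal entries. If $I$ is empty, take $r=0$ and let $U_2$ be the identity. The first $r$ components of $w=U_2^{-1}(\theta)x$ are tame.

Choose a positive integer $q$ such that $qU_2$ has integral coefficients. Define $\tilde w_i=0$ for $i\le r$ and $\tilde w_i=q\lfloor w_i/q\rfloor$ for $i>r$. The sequence

$$\tilde x=x-U_2(\theta)\tilde w=U_2(\theta)(w-\tilde w)$$

is integral by the first expression and tame by the second. The last $n-r$ columns of $F_IU_2$ vanish, so $F_I(\theta)\tilde x=F_I(\theta)x$. Thus $\tilde x$ satisfies the rows in $I$.

Finally, choose a positive integer $\lambda$ so large that $\tilde x_t=O(\lambda^t)$ and $(F(\lambda)u(\lambda))_i\ge1$ for all $i\notin I$. Add $C'\lambda^tu(\lambda)$ to $\tilde x_t$. This leaves the rows in $I$ unchanged and adds at least $C'\lambda^t$ to every other row. For a large integer $C'$ the result is a tame plan. □

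For the lower bound we need a programme that is obliged to perform ever longer computations. We let every round increase an irrational linear form in some stock variables, by an amount that shrinks as the order of the round grows. An irrational form cannot appear in a constraint. We can, however, bound the time average of the stock, and a nondecreasing quantity with bounded averages is bounded.

The form comes from the polynomial $\xi^5+1000\xi-1$. This polynomial is increasing on $\mathbb R$, and its one real root satisfies

$$1/1001<\varepsilon_0<1/1000.$$

Its roots are distinct, since a multiple root would satisfy both $\xi^4=-200$ and $800\xi=1$. By Rouché's theorem, $\varepsilon_0$ is the only root with $|\xi|\le1$. There is no root with $|\xi|\ge6$, because $6^4>1001$. So the other roots are $\varepsilon_1,\varepsilon_2$ and their conjugates, with $1<|\varepsilon_i|<6$.

Identify $\mathbb R^5$ with the real polynomials modulo $\xi^5+1000\xi-1$. Multiplication by $\xi$ is then a unimodular integral matrix $\Gamma$. Let $\phi_i$ be evaluation at $\varepsilon_i$. The map $(\phi_0,\phi_1,\phi_2)$ is a linear isomorphism from $\mathbb R^5$ to $\mathbb R\times\mathbb C^2$, and $\phi_i(\Gamma s)=\varepsilon_i\phi_i(s)$.

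Fix $\rho\ge1$ such that every $x\in\mathbb R^5$ has some $s\in\mathbb Z^5$ with $|\phi_i(s-x)|\le\rho$ for $i=0,1,2$. Applying this to $\Gamma^{-a}x$ shows that for every $x\in\mathbb R^5$ and $a\in\mathbb N$ there is an $s\in\mathbb Z^5$ with

$$|\phi_i(s-x)|\le\rho|\varepsilon_i|^a\qquad(i=0,1,2).\tag{10}$$

Let $\mathcal D$ be the finite set of $\delta\in\mathbb Z^5$ with $\phi_0(\delta)\ge1$ and $|\phi_i(\delta)|\le6\rho$ for $i=0,1,2$. Fix an integer $K_1$ with $\|\Gamma^a\delta\|\le K_116^a$ for all $a\in\mathbb N$ and $\delta\in\mathcal D$. None of these objects depends on the machine.

**Lemma 3.** *From a machine one can compute a system (1) such that*

*(a) the system has a plan*

*if and only if*

*(b) the machine has a computation of length $k$ for every sufficiently large $k$.*

*Proof.* To (3) and (6) we add 0–1 variables $w_\delta$ for $\delta\in\mathcal D$, vectors $P,o,s,S\in\mathbb Z^5$, and integers $U,\Lambda,X,\bar X$. The new constraints are

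$$
\begin{gathered}
\textstyle\sum_\delta w_\delta=\sigma,\qquad \|o\|\le K_1J_0,\qquad \|P-o\|\le K_1(N-J_0),\qquad P'=\Gamma(P-o)+\Gamma^2\sum_\delta w_\delta\delta,\\
s'=s+o,\qquad S'=S+s,\qquad \|S\|\le U,\qquad U'=U+\Lambda,\qquad \Lambda'=\Lambda,\\
X'=X+1-2N,\qquad \bar X'=\bar X-1+8N,\qquad X,\bar X\ge0.
\end{gathered}\tag{11}
$$

From an idle period onwards, the first line has the following meaning. Each round chooses some $\delta\in\mathcal D$ and has $P=\Gamma^a\delta$ at age $a$. The vector $o$ equals $P$ in the last period of the round and vanishes otherwise. A round of order $k$ therefore adds $\Gamma^{2^k}\delta$ to the stock $s$.

The variables $U,\Lambda$ can be chosen to satisfy the second line if and only if $S_t=O(t+1)$. Put $\Sigma(t)=N_0+\dots+N_{t-1}$. The third line can be satisfied if and only if, for some constant $C$,

$$t/8-C\le\Sigma(t)\le t/2+C\qquad(t\ge0).\tag{12}$$

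In the rest of the proof, $a$ stands for $2^k$. Let $\mu_k$ be the sum of $N$ over a round of order $k$, so that $16^a\le\mu_k\le2\cdot16^a$.

(a) ⇒ (b). By (12), infinitely many periods are idle and infinitely many are not. Discard the periods before the first idle one. The plan then contains infinitely many rounds, all finite, and each carries out a computation.

The sequence $\phi_0(s_t)$ is nondecreasing, and its partial sums are $O(t+1)$. It is therefore bounded. A round of order at most $k$ increases it by at least $1001^{-a}$. So there are $O(1001^a)$ such rounds, where the implied constant depends on the plan but not on $k$.

It follows that for each $k$ there is a first round of order greater than $k$. If it begins at time $t$, then $\Sigma(t)=O(1001^a\,16^a)$, and (12) gives $t=O(16016^a)$. Suppose that its order is at least $k+2$. Then it reaches age $4a$, so

$$\Sigma(t+4a)\ge16^{4a}=65536^a.$$

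For large $k$ this contradicts (12). Hence, for every large $k$, there is a round of order exactly $k+1$.

(b) ⇒ (a). Suppose that computations of all lengths $k\ge k_0$ exist. Put $T_k=4\cdot6^a\mu_k$. We divide time into consecutive blocks. A block starting at time $t_0$ has as its *level* the largest $k\ge k_0$ with $T_k\le t_0$, or $k_0$ if there is none. It lasts $4\mu_k$ periods and consists of one idle period, a round of order $k$, and further idle periods. Levels never decrease.

At the start of each block, $\Sigma(t_0)=t_0/4$. All but finitely many blocks have $t_0\ge T_k\ge4\mu_k$. For $t$ in such a block, $t\le2t_0$ and $t_0/4\le\Sigma(t)\le t_0/2$. This proves (12). Blocks of level $k$ start before time $T_{k+1}$, so their number is at most

$$1+\frac{T_{k+1}}{4\mu_k}\le1+2\cdot576^a.\tag{13}$$

It remains to choose the vectors $\delta$ so that $S_t=O(t+1)$. Start with $s=S=0$. Consider a round of order $k$, and let $s$ be the stock during it. Let $S^*$ be the value of $S$ in the period after the round, which does not depend on the round's choice of $\delta$. For $i=1,2$, write $\phi_i(S^*)=|\phi_i(S^*)|\zeta_i$ with $|\zeta_i|=1$. For $i=0,1,2$, put $\rho_i=\rho|\varepsilon_i|^a$.

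By (10) there is an $s^+\in\mathbb Z^5$ with

$$|\phi_0(s^+)-\phi_0(s)-2\rho_0|\le\rho_0,\qquad |\phi_i(s^+)+2\rho_i\zeta_i|\le\rho_i\quad(i=1,2).\tag{14}$$

Then $|\phi_i(s^+)|\le3\rho_i$ for $i=1,2$. The same bound holds for $s$ by induction, because $|\varepsilon_i|>1$ and levels never decrease. Hence $\delta=\Gamma^{-a}(s^+-s)$ lies in $\mathcal D$. We choose this $\delta$, so that the new stock is $s^+$.

The round increases $\phi_0(s)$ by at most $3\rho\cdot1000^{-a}$. By (13), the sum of these increases over all rounds is finite. So $\phi_0(s_t)$ is bounded, and $\phi_0(S_t)=O(t+1)$.

From the period after this round to the period after the next round, $S$ takes the values $S^*+js^+$ for $j=0,1,\dots$. For $i=1,2$, (14) gives

$$|\phi_i(S^*+js^+)|\le\big|\,|\phi_i(S^*)|-2j\rho_i\big|+j\rho_i\le\max\{|\phi_i(S^*)|,\ 3j\rho_i\}.$$

Suppose that the period in question lies in a block of level $l$. Then $l\ge k$ and $j\le8\mu_l$, so $3j\rho_i\le6\rho T_l$. By induction, $|\phi_i(S)|\le6\rho T_l$ throughout every block of level $l$. At each time $t$ in such a block, $T_l\le\max\{t,T_{k_0}\}$. Thus $S_t=O(t+1)$, as required. □

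**Theorem 4.** *Deciding whether (1) has a plan is $\Sigma^0_2$-complete, even for certain fixed $m$ and $n$. Equivalently, termination from all initial states of single-path linear-constraint loops over the integers is $\Pi^0_2$-complete.*

*Proof.* By Theorem 3 and König's lemma, a plan exists if and only if there is a $K$ with the following property: for every $T$, some $x_0,\dots,x_T$ with $\|x_t\|\le K^{t+1}$ satisfy (1) for $t<T$. For given $K$ and $T$ this is decidable, so the problem is in $\Sigma^0_2$.

For hardness, fix a deterministic counter machine that, on input $i$, runs forever and enumerates the $i$th recursively enumerable set. Let it visit a distinguished state once for each new element. Give that state the largest value of the programme counter, and let the guard of label $0$ require a smaller value. Add a first instruction that loads $i$.

The resulting machine has a computation of length $k$ exactly when it is not in the distinguished state after $k-1$ instructions. So condition (b) of Lemma 3 holds if and only if the $i$th set is finite. The numbers of variables and constraints do not depend on $i$. □

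A $\Sigma^0_2$-complete set is not recursively enumerable, and neither is its complement. This gives the following.

**Corollary 2.** *No sound, algorithmically checkable system of finite certificates covers all feasible systems (1). The same is true for infeasible systems.*

For example, one can prove feasibility by giving a nonempty set of states, described by a Boolean combination of inequalities and congruences, in which each state has a successor. Projection can check such a set. By Corollary 2, some feasible programme has no set of this kind.

## 8. Economic Interpretation

We return to cyclic plans and move the right-hand side along a ray. For an ordinary IP whose value stays finite, the value eventually satisfies $f(\Delta+p)=f(\Delta)+q$, and $q/p$ is the eventual shadow price [13]. Theorem 2 shows how much of this persists.

**Corollary 3.** *Let $f:\mathbb N\to\mathbb R$. Then*

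*(a) there are a stationary IP and an integral vector $d$ with $f(\Delta)=v(b+\Delta d)$ for all $\Delta\in\mathbb N$*

*if and only if*

*(b) $f$ is computable from above, and there are integers $p\ge1$ and $q$ such that $f(\Delta+p)\le f(\Delta)+q$ for all $\Delta$ and $f(\Delta)-q\Delta/p$ is bounded below.*

*In that case $q/p=\lim f(\Delta)/\Delta=v_{LP}(d)$.*

*Proof.* (a) ⇒ (b). The right-hand sides for which (2) is feasible form a closed cone. It contains every $b+\Delta d$, and hence $d$. By Lemma 1, the LP for $d$ has a rational optimal solution $x$ and an optimal dual solution $\pi$. Choose $p\ge1$ with $px$ integral, and put $q=p\,cx$. Then Lemma 1 and weak duality give

$$f(\Delta+p)\le v(b+\Delta d+Mpx)=f(\Delta)+q,\qquad f(\Delta)\ge\pi(b+\Delta d)=\pi b+q\Delta/p.$$

Any $p,q$ as in (b) make $f(\Delta)-q\Delta/p$ bounded, so the final assertion follows as well.

(b) ⇒ (a). Choose an integer $\gamma$ with $f(\Delta)-q\lfloor\Delta/p\rfloor+\gamma\ge0$ for all $\Delta$. In (7), take variables $j,w_0,\dots,w_{p-1}$, constraints $\sum_iw_i=1$ and $pj+\sum_iiw_i=\Delta$, and linear cost $qj-\gamma\sum_iw_i$. Put

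$$h(j,w)=\min\{f(pj+i)-qj+\gamma:\ w_i\ge1\},$$

with $h(j,0)=+\infty$. This function is nonnegative, nonincreasing and computable from above. The value of (7) is $f(\Delta)$ for $\Delta\ge0$ and $+\infty$ otherwise, so Theorem 2 applies. □

The average price of a large, permanent change in requirements is therefore rational, and it can be found by solving an LP for a single period. The remaining cost $f(\Delta)-q\Delta/p$ may be read as an overhead due to indivisibility. In an ordinary IP it is eventually constant on each residue class modulo $p$. In a stationary IP it is nonincreasing and convergent on each class, but it may keep falling forever.

For example, $f(\Delta)=\Delta+1/(\Delta+1)$ is a value function. Since it is increasing, the equation for $\Delta$ in the proof can be replaced by an inequality, so only one right-hand side need be perturbed. The eventual shadow price is 1, yet the marginal costs $f(\Delta+1)-f(\Delta)$ are all different. In other programmes the overhead decreases through computable rational values to a limit that is not computable.

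## 9. Conclusion

We have described the value functions of stationary integer programmes over cyclic plans. Apart from the value $-\infty$, they are the value functions of ordinary IPs with an extra nonnegative, nonincreasing cost that is computable from above. The eventual shadow prices of the finite theory survive, while shift periodicity and finite formulas do not. For arbitrary plans, exponential growth always suffices, and feasibility is $\Sigma^0_2$-complete.

The constructions depend on unbounded variables. We have not determined the least dimension in which the results hold, nor have we characterised the value function when plans that are not cyclic are admitted.
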